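\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\begin{center}
{\Large\bfseries The parallel depth of diffusion sampling:\\
A square-root law for exact denoisers\\ via unmasking growth complexity}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many sequential rounds are needed to sample from a distribution on $\{0,1\}^d$, given the \emph{exact} Bayes denoisers of every coordinatewise noising process at once, including masking, uniform and Gaussian noise. In the worst case, any algorithm with polynomially many calls needs $\Omega(\sqrt d/\log^{3/2}d)$ rounds, even with infinite precision and unlimited computation. In particular, the recent $\widetilde O(\sqrt d)$ bound on Gaussian score queries remains optimal when the scores have no error at all. Conversely, we give an exact sampler that uses only the masking denoiser, and whose expected depth is governed by the square root of the unmasking growth complexity (UGC). Over binary targets with a given UGC mass, the square root of that mass is therefore the minimax depth up to logarithmic factors, and no coordinatewise noise improves on masking. The lower bound hides a random graph of codewords in the target, and uses randomness in the target itself to limit what exact answers can reveal.
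\end{abstract}

\section{Introduction}

A diffusion sampler turns a denoiser into a draw from a target distribution. When many denoiser calls can be run side by side, its latency is set by its \emph{depth}, meaning the number of rounds that must be run one after another.

For masking diffusion, Wainwright~\cite{Wai26} showed that an optimized Euler scheme reaches KL error $\varepsilon$ in about $\mathsf C_{\mathrm{UGC}}/\varepsilon$ rounds, where $\mathsf C_{\mathrm{UGC}}$ is built from the unmasking growth complexity of the target. That paper points out that its notion of optimality is confined to frozen-posterior discretizations. It also observes that the Gaussian theory~\cite{WaiDGC} has the same form, and suggests a common explanation.

\subsection{Overview}

These remarks lead to two questions.
\begin{quote}
\textbf{Q1:} How does the UGC govern the depth of the \emph{best} sampler, with no restriction on how it uses the denoiser?

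\textbf{Q2:} Is the answer specific to masking, or does it persist when we also have the Bayes denoisers of other noising processes?
\end{quote}
We answer both in the minimax sense. Theorem~\ref{ThmUpper} shows that the square root of the UGC suffices. Theorem~\ref{ThmLower}, our main result, shows that it is necessary, even with exact access to all coordinatewise noising processes.

Exactness is the central difficulty. Given the Bayes denoiser, an algorithm can interpolate its answers, and thereby cancel the bulk of the distribution and inspect exponentially small components. A lower bound in this model attributes the cost of sampling to the data, since there is no estimation error to blame.

\subsection{Related work}

For exact masking denoisers, Anari, Gao and Rubinstein~\cite{AGR} proved a depth lower bound of $\widetilde\Omega(d^{1/3})$ and an upper bound of $\widetilde O(d^{2/3})$. They note that weighted counting, the oracle behind Gaussian diffusion, is stronger than the one they treat. Anari et al.~\cite{Auto} used speculative rejection sampling to obtain depth $\widetilde O(\sqrt d)$ for both masking and Gaussian denoisers. Our sampler follows their idea of verifying a product proposal at the sequence level. We add a stopping rule that gives a path-resolved bound and removes logarithmic factors, at the price of more calls per round. Total calls to a masking denoiser are studied in~\cite{CCL,CW}.

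For Gaussian scores, Xun and Price~\cite{XP} proved that $\widetilde\Omega(\sqrt d)$ queries are needed, and Kou and Wang~\cite{KW} proved that $\widetilde\Omega(d^{1/3})$ rounds are needed for near-isotropic targets. Chen et al.~\cite{Settle} gave a sampler with $\widetilde O(\sqrt d)$ queries and determined the trade-off with score error. The lower bounds in these three papers all use an adversarially perturbed score, and so do not apply to the Bayes denoiser.

Our construction borrows several ideas. Random codebooks appear in~\cite{XP,KW,CW}, and mixtures of codebooks of many sizes in~\cite{Acc}. Gaussian noise is the standard tool for limiting adaptive linear measurements~\cite{PW}. The likelihood comparison in Lemma~\ref{LemFresh} is in the spirit of differential privacy~\cite{DMNS}.

\section{Overview: exact denoisers and parallel depth}

\subsection{Unmasking growth complexity}

We recall the definitions of~\cite{Wai26}. Let $Z\in\mathcal A^d$, and let $X_t$ reveal coordinate $i$ once $t\ge U_i$, where the $U_i$ are independent and uniform on $[0,1]$. The masking denoiser returns the posterior $\mu_i(\cdot,x)$ of every masked coordinate. Define
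\[
\mathsf h(t)=\sum_{i}\operatorname{Info}(Z_i;X_t\mid U_i>t),\qquad
\mathsf H(p,q)=\int_p^q t(1-t)\mathsf h'(t)\,dt,\qquad
\mathsf D(p,q)=(q-p)\{\mathsf h(q)-\mathsf h(p)\}.
\]
For a partition $\mathcal P$ of $[1/d,1-1/d]$ into intervals with log-odds lengths $\mathsf S_k$ and masses $\mathsf H_k$, the partition complexity is $\mathsf C_{\mathrm{UGC}}(\mathcal P)=(\sum_k\sqrt{\mathsf S_k\mathsf H_k})^2$.

\subsection{Product queries}

A \emph{product query} is a function $f(z)=\prod_j f_j(z_j)$ with arbitrary real factors. Its answer is the exact number $\E f(Z)$. If the coordinates are corrupted independently, then the likelihood of any observation is a product. Hence, for binary data, one call to the Bayes denoiser is determined by $d+1$ product queries. This covers every coordinatewise noise at every level, with levels that may vary across coordinates.

An \emph{$(R,M)$-sampler} is a randomized procedure that asks at most $M$ product queries in $R$ rounds, and then outputs $\widehat Z\in\{0,1\}^d$. The queries of a round are arbitrary measurable functions of the random seed and of the answers from earlier rounds.

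\subsection{Geometry of the hard targets}

Here is an informal picture. We split the coordinates into $K\approx\sqrt d$ blocks. Each block has hidden codewords of many rates, and a sparse random graph declares which pairs of codewords are compatible. A sample displays a large clique. Knowing one codeword makes a compatible codeword slightly easier to decode, but the rates are so widely spread that long cascades are exponentially rare. Consequently, a round enlarges the largest known clique by only $O(\log d)$ vertices.

A query with signed factors could cancel everything except the largest cliques. To prevent this, we add \emph{fillers}, which are codewords that cover arbitrary sets of blocks at all rates, and we give every vertex a small Gaussian weight. Whatever a query cancels, the fluctuations of the fillers remain and conceal the cliques. These fluctuations are part of the target, so the oracle stays exact.

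\section{Lower and upper bounds on depth}

\subsection{A lower bound for all coordinatewise noise}

\begin{theorem}\label{ThmLower}
There is a universal constant $c>0$ with the following property. Suppose that $d,M\ge2$ and
\[
1\le R\le \frac{c\sqrt d}{\log^{3/2}(dM)}.
\]
Then for every $(R,M)$-sampler, there are a distribution $\Prob_Z$ on $\{0,1\}^d$ and a set $\mathcal S$ with $\Prob_Z(\mathcal S)\ge0.99$, such that $\widehat Z$ lies within Hamming distance $d/800$ of $\mathcal S$ with probability at most $0.01$.
\end{theorem}

\noindent See Sections~\ref{SecMain}--\ref{SecGrowth} for the proof. The theorem also rules out a black-box reduction of polylogarithmic depth from sampling to exact weighted counting.

\begin{corollary}[Exact Gaussian scores]
Let $\pi$ be the law of $2Z-1+W/4$, where $Z\in\{0,1\}^d$ and $W$ is an independent standard Gaussian vector. Suppose that an algorithm makes $M$ queries to the exact scores $\nabla\log(\pi*N(0,tI))$, $t\ge0$, and samples every such $\pi$ to total variation error $0.9$. Then it uses $\Omega(\sqrt d/\log^{3/2}(dM))$ rounds. In particular, $M=\Omega(\sqrt d/\log^{3/2}d)$.
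\end{corollary}

\begin{proof}
By Tweedie's formula, a score is determined by $d+1$ product queries. Taking signs recovers each bit of $Z$ except with probability $3.2\cdot10^{-5}$. By Markov's inequality, the rounded sample from $\pi$ lies within $d/800$ of $\mathcal S$ with probability at least $0.96$. Now apply Theorem~\ref{ThmLower} to the rounded output.
\end{proof}

This matches the query bound of~\cite{Settle} up to logarithmic factors.

\subsection{A matching sampler}

Draw the reveal times $U_i$, which fix an order of the coordinates. Starting from the current state $x$, a \emph{stage} has three steps.
\begin{enumerate}
\item Call the masking denoiser at $x$, and set $Q_i=(1-1/d)\mu_i(\cdot,x)+1/(d|\mathcal A|)$.
\item Draw a completion from $\bigotimes_iQ_i$. With at most $d$ parallel calls, compute the likelihood ratio of each prefix under the target relative to this proposal. Stop at the first prefix with ratio at least $32$, or at the end.
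\item Accept the stopped prefix with probability equal to its ratio divided by $32d|\mathcal A|$.
\end{enumerate}
In each round we run $32d|\mathcal A|$ copies of steps 2--3, and we keep the first accepted prefix.

\begin{theorem}\label{ThmUpper}
For $d\ge2$, this sampler outputs an exact draw from $\Prob_Z$. For every grid $0=t_0<\dots<t_n=1$, its expected depth is at most
\[
3\sum_{j<n}\Big(1+2\sqrt{\mathsf D(t_j,t_{j+1})}\Big).
\]
In particular, it is $O(1+\sqrt{d\log|\mathcal A|})$, and it is $O\big(|\mathcal P|+\log(d|\mathcal A|)+\sqrt{\mathsf C_{\mathrm{UGC}}(\mathcal P)}\big)$ for every partition $\mathcal P$.
\end{theorem}

\noindent See Section~\ref{SecUpper} for the proof. The sampler does not need to know the grid or the UGC.

\begin{corollary}[Square-root law]
Let $d$ be large and $1\le H\le d$. Let $R^\star$ be the least $R$ for which some $(R,d^5)$-sampler has total variation error at most $1/10$ on every binary target with $\mathsf H(0,1)\le H$. Then
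\[
\Omega\big(\sqrt H/\log^{3/2}d\big)\le R^\star\le O\big(\log d+\sqrt{H\log d}\big),
\]
and the upper bound uses only the masking denoiser.
\end{corollary}

\begin{proof}
A target with $\lfloor H\rfloor$ nonconstant bits has $\mathsf H(0,1)\le\mathsf h(1)\le H$, so Theorem~\ref{ThmLower} gives the lower bound. For the upper bound, use Theorem~\ref{ThmUpper} with $|\mathcal P|=1$, and stop after ten times the bound on the expected depth.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{ThmLower}}\label{SecMain}

Set $L=\lceil\log_2(dM)\rceil$ and
\[
\epsilon=2^{-c_1L},\qquad \eta=\frac{\epsilon}{100d^2},\qquad \gamma=c_2L,\qquad\theta=2^{-\gamma},\qquad m=c_3L,\qquad b=10^5\gamma K,
\]
where $K$ is the largest integer with $3Kb\le d$. We choose large integers $c_1,c_2,c_3$ in this order, and then a small $c$. The hypothesis of the theorem then ensures that $K$ and $d/L$ are large, that $3Kb\ge d/2$, and that $6mR<K/8$.

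We write $a\lesssim a'$ if $a\le(dM)^{c'}a'$ for a constant $c'$ that depends at most on $c_1$. In Lemma~\ref{LemNoise} and the proof of Lemma~\ref{LemFresh}, the constant is universal. Each quantity below that is $\lesssim1$ may thus be assumed smaller than $\theta^{-1/2}$ and $2^{m/2}$.

\subsubsection{The ensemble}

Choose $K$ disjoint \emph{blocks} of $3b$ coordinates, and add $d$ \emph{spare sites} that contain no coordinates. A \emph{site} is a block or a spare site, and we fix an order on the sites. For a nonempty set $B$ of sites, of which $\spr(B)$ are spare, let
\[
p(B)=\frac{|B|!}{2|B|^2}\,(2K)^{-(|B|-\spr(B))}\,(2d^2)^{-\spr(B)}.
\]
The multinomial theorem and the bound $\sum_{0<j<n}j^{-2}(n-j)^{-2}\le14/n^2$ give
\begin{equation}\label{EqP}
\sum_Bp(B)\,d^{\spr(B)}\le1,\qquad \sum_{B_1\sqcup B_2=B}p(B_1)p(B_2)\le7p(B).
\end{equation}

A vertex $v$ has a set of sites $B_v$, a uniformly random string $x_v$ on their coordinates, and a rate $\rho_v$. The vertices form a Poisson process with intensity $\iota$, which has two parts.
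\begin{itemize}
\item \emph{Main vertices}: mean number $2^\rho/b$, for each single block and each $\rho\in\{b+1,\dots,2b\}$.
\item \emph{Fillers}: mean number $2^\rho p(B)/(3\gamma d+1)$, for each $B$ and each $\rho\in\{0,\dots,3\gamma d\}$.
\end{itemize}
Vertices with disjoint site sets are joined independently with probability $\theta$. Call the resulting graph $G$. We write $G+U$ for $G$ with vertices $U$ added, with fresh random edges. The multivariate Mecke formula~\cite{LP} states that, for $F\ge0$,
\begin{equation}\label{EqMecke}
\E\sum_{U\subseteq G,\,|U|=s}F(U,G)=\frac1{s!}\int\iota^{\otimes s}(dU)\,\E F(U,G+U).
\end{equation}

A clique $C$, possibly empty, has at most $2d$ vertices. Let $\spr(C)$ be the number of spare sites that it occupies, and let
\[
w(C)=\theta^{-\binom{|C|}2}\prod_{v\in C}2^{-\rho_v}.
\]
Let $f_C$ be the average of $f$ over all $z$ that agree with $x_v$ for every $v\in C$. With independent standard Gaussian variables $\xi_{v,i}$ and $\xi_z$, and with $\sigma=d^{-4}$, define a measure $\nu$ on $\{0,1\}^d$ by
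\begin{equation}\label{EqNu}
\nu(f)=\sum_Cw(C)f_C\Big(1+\sigma\sum_{v\in C}\xi_{v,\spr(C\setminus v)}\Big)+2^{-d}\sum_zf(z)(1+\sigma\xi_z).
\end{equation}
With high probability all $|\xi|\le d^2$, so that every bracket lies in $[1/2,2]$. The target is then $\Prob_Z=\nu/\nu(1)$.

Let $\mathcal S$ be the set of strings that agree with some clique of at least $K/4$ main vertices. The total weight of cliques of main vertices has mean $2^K$. Splitting pairs of such cliques by their intersection bounds its second moment by
\[
\sum_s\binom Ks2^{-bs}\theta^{-\binom s2}4^{K-s}\le4^K(1+2^{-b}\theta^{-K})^K.
\]
Hence this weight is at least $2^{K-1}$ with high probability. Cliques with fewer than $K/4$ main vertices have expected total weight at most $e\sum_{s<K/4}\binom Ks\le e\,2^{0.82K}$. Therefore $\Prob_Z(\mathcal S)\ge0.99$ with high probability.

\subsubsection{Exposure}

Fix the seed of the sampler. We give it the unnormalized answers $\nu(f)$, and count $f=1$ among the queries of the first round. We may assume that it is defined for all real answers, and that its queries are linearly independent. Let $T_r$ be the transcript of the first $r$ rounds, and let $\Vs_r$ be the span of their queries, with $\Vs_0=\{0\}$. Note that $T_{r-1}$ determines $\Vs_r$.

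We need a measure of how much a family $E$ of cliques contributes to a signed query. A \emph{probe} of strength $t\ge1$ consists of a set of sites $B$, a uniform string $x$ on $B$, and a set $A$ that contains each vertex independently with probability $\theta^t$. Put
\[
Y_i^t=\sum_C\theta^{-t|C|}w(C)f_{C,x},\qquad n^t(f;E)=\sum_Bp(B)\sum_{i=0}^d\E_{x,A}|Y^t_i|.
\]
The first sum is over cliques $C\in E$ with $C\subseteq A$ and $\spr(C)=i$ that avoid the sites in $B$. The average $f_{C,x}$ fixes $x$ as well as the strings of $C$. Define
\begin{equation}\label{EqN}
N_G(f;E)=\sum_{t=1}^\infty2^{-t}n^t(f;E)+\|f\|_\infty\sum_{C\in E}w(C)\,d^{\spr(C)-d}.
\end{equation}
We omit $E$ when it contains all cliques, in which case $N_G$ is a norm. As arguments, $v$, $\neg v$ and $U$ denote the conditions $v\in C$, $v\notin C$ and $U\subseteq C$. The \emph{exposure} of $E$ after round $r$ is
\[
\Pi_r(E)=\Pi_r^G(E)=\sup\{N_G(f;E):f\in\Vs_r,\ N_G(f)\le1\}.
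\]
It is nondecreasing in $r$. A vertex is \emph{$r$-light} if $\Pi_r(v)\le\epsilon$.

Every finite-dimensional normed space has an Auerbach basis, meaning unit vectors $f_j$ in which every vector of norm at most one has coefficients in $[-1,1]$. For a block, let $\lambda_r(x)$ be the supremum of $|\phi(x)|$ over all $\phi$ with $\E_x|\phi|\le1$ in the span of the factors, on that block, of the queries in rounds $1,\dots,r$. For $r\ge1$ we have $\lambda_r\ge1$, and an Auerbach basis shows that $\E_x\lambda_r\le M$. The \emph{level} of a main vertex is
\[
\ell_r(v)=\rho_v-\log_2\lambda_r(x_v)\le 2b.
\]
It is nonincreasing in $r$, and is determined by $v$ and $T_{r-1}$.

\begin{lemma}[Calculus of exposure]\label{LemCalc}
Fix $f$ and write $N(E)=N_G(f;E)$.
\begin{enumerate}
\item[(a)] $N$ is subadditive over disjoint unions, $N(E,\neg v)=N_{G-v}(f;E)$, and
$N(E)\ge N(E,v)+(1-2\theta)N(E,\neg v)$. If $|S|\le\theta^{-1/2}$, then
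\[
\sum_{J\subseteq S}N(E,\,C\cap S=J)\le(1+3\sqrt\theta)N(E).
\]
\item[(b)] For any vertex set $U$, we have $\sum_{u\in U}N(E,u)^2\le18d\,N(E)\{\theta N(E)+\max_{u\in U}N(E,u)\}$.
\item[(c)] We have $\sum_i\big|\sum_{C\in E,\,\spr(C)=i}w(C)f_C\big|\le8d^2N(E)$.
\item[(d)] Let $E$ be a condition on $C\setminus v$. The integral $\int\iota(dv)\,\E N_{G+v}(f;E,v)$ is at most $14N(E)$ over fillers, at most $56KN(E)$ over main vertices, and at most $56K(|I|+1)N(E)/b$ over main vertices whose level lies in an interval of length $|I|$.
\item[(e)] For a main vertex $v$ and $f\in\Vs_r$, we have $\E N_{G+v}(f;v)\le56K\,2^{-\ell_r(v)}N_G(f)$.
\end{enumerate}
In (d) and (e), the expectation is over the new edges. Parts (a) and (b) also hold for $N=\sum_jN_G(f_j;\cdot)$.
\end{lemma}

We record three consequences. Let $(f_j)$ be an Auerbach basis of $(\Vs_r,N_G)$, and put $\Lambda(E)=\sum_jN_G(f_j;E)$. Then $\Pi_r\le\Lambda\le M\Pi_r$, and for $|U|\le2d$,
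\begin{gather}
\sum_u\Pi_r(E,u)^2\le36dM^2\,\Pi_r(E)^2,\label{EqSq}\\
\Pi_r^{G+U}(E)\le2\sum_jN_{G+U}(f_j;E),\label{EqCav}\\
(1-2\theta)\{1-\Pi_r^G(v)\}\,\Pi_r^{G-v}(u)\le\Pi_r^G(u)\le\Pi_r^{G-v}(u)+\Pi_r^G(v)+3\theta.\label{EqStab}
\end{gather}
The first follows from (b). The others follow from (a), which also gives $\Pi_r(v)\le1$.

Given $G$, the answer $\nu(f)$ is Gaussian with standard deviation $\sigma s_G(f)$, where
\[
s_G(f)^2=\sum_{v,i}D_{v,i}(f)^2+4^{-d}\sum_zf(z)^2,\qquad D_{v,i}(f)=\sum_{C\ni v,\ \spr(C\setminus v)=i}w(C)f_C.
\]
The next lemma says that no cancellation can suppress this noise.

\begin{lemma}[Noise dominates]\label{LemNoise}
With probability at least $1-2^{-d}$, every sum $f$ of at most $M$ product functions satisfies $N_G(f)\lesssim s_G(f)$.
\end{lemma}

It follows that light vertices are nearly independent of the transcript. In the next statement, $T_r$ is generated by $G$ on both sides of each inequality.

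\begin{lemma}[Light vertices are fresh]\label{LemFresh}
There is an event $\Reg_r$ for $(G,T_r)$, of probability at least $1-2^{1-d}$, such that for all $F\ge0$ and $s\le2d$,
\begin{gather}
\E\Big[\one_{\Reg_r}\sum_{U\ r\text{-light},\,|U|=s}F(U,G,T_r)\Big]\le\frac2{s!}\int\iota^{\otimes s}(dU)\,\E F(U,G+U,T_r),\label{EqDel}\\
\int\iota(dv)\,\E\big[\one_{\Reg_r}\one\{\Pi_r^{G+v}(v)\le\epsilon\}F(v,G+v,T_r)\big]\le2\,\E\sum_vF(v,G,T_r).\label{EqIns}
\end{gather}
\end{lemma}

\subsubsection{Main argument}

Let $k_r=6mr$ and $S_r(a)=\{v:\Pi_r(v)\ge a\}$. Let $\Good_r(a)$ be the event that, for all $0\le r'\le r$:
\begin{enumerate}
\item[(G1)] every main vertex of $S_{r'}(a)$ has $\ell_{r'}(v)<\gamma k_{r'}$;
\item[(G2)] for every $j\ge0$, the set $S_{r'}(a)$ contains at most $(2d)^{k_{r'}-j}$ cliques of size $j$.
\end{enumerate}
This event increases with $a$, and $\Good_0(a)$ always holds.

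Three lemmas control one round. Fix $r\ge1$ and an integer $k$ with $k_{r-1}+m\le k\le d$. Put $\Delta=k-k_{r-1}$ and $k'=\lceil k-\Delta/2\rceil$. Call a vertex \emph{far} if it is main and $\ell_r(v)\ge\gamma(k+m)$, and \emph{near} otherwise. For near $v$, define
\[
\beta(v)=\max_S\Pi_r\big(v,\ |C\cap S|\ge k'\big),
\]
where $S$ ranges over sets of at most $\theta^{-1/2}$ near vertices that contain $v$. For far $v$, set $\beta(v)=0$.

\begin{lemma}[Few near vertices]\label{LemNear}
We have
\[
\E\Big[\one_{\Good_{r-1}(5d\eta)}\sum_{v:\,\Pi_{r-1}(v)\le\eta}\min\{\Pi_r(v)^2,\beta(v)\}\Big]\lesssim4^{-\Delta}+2^{-d}.
\]
\end{lemma}

\begin{lemma}[High levels stay hidden]\label{LemFar}
We have
\[
\E\Big[\one_{\Good_{r-1}(\eta)}\sum_{u\text{ main}:\ \ell_r(u)\ge\gamma k}\Pi_r(u)^2\Big]\lesssim2^{2m-\Delta}.
\]
\end{lemma}

\begin{lemma}[Cliques are exposed jointly]\label{LemJoint}
Outside an event of probability $\lesssim\theta$, for every $r\le R$, every nonempty clique $J\subseteq S_r(\eta)$ satisfies $\Pi_r(J)\ge\eta/(2M)$.
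\end{lemma}

We now prove the theorem. Take $k=k_{r-1}+4m$, and work on $\Good_{r-1}(\eta)$. By the three lemmas and Markov's inequality, the following hold outside an event of probability $\lesssim\theta+2^{-2m}$.

First, Lemma~\ref{LemFar} shows that all main vertices of $S_r(\eta)$ have level below $\gamma k$. This gives (G1).

Second, $S_r(\eta)$ has no clique $J$ of size $k$. Indeed, by (G2) for round $r-1$, such a clique contains a vertex $v$ with $\Pi_{r-1}(v)<\eta$. All its vertices are near, so $\beta(v)\ge\Pi_r(J)\ge\eta/(2M)$. Since also $\Pi_r(v)\ge\eta$, Lemma~\ref{LemNear} excludes this.

Third, $|S_r(\eta)|\le\theta^{-1/2}$ by~\eqref{EqSq}. Lemma~\ref{LemCalc}(a) therefore gives
$\sum_J\Lambda(J)\le2M\binom kj$, where $J$ ranges over the $j$-cliques of $S_r(\eta)$. By Lemma~\ref{LemJoint}, their number is at most $(4M^2/\eta)(2d)^{k-j}\le(2d)^{k_r-j}$. This gives (G2).

Summing over the rounds, $\Good_R(\eta)$ holds with high probability. On this event, all cliques in $S_R(\eta)$ have size at most $6mR<K/8$.

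Call a main vertex \emph{matched} if its string is within distance $3b/50$ of the corresponding block of $\widehat Z$. A Hamming ball of this radius has at most $2^{0.43b}$ points. For any output, the matched vertices thus have intensity at most $K2^{2b-3b+0.43b}\le K2^{-b/2}$. By~\eqref{EqDel}, with high probability none of them is $R$-light, so that all of them lie in $S_R(\eta)$. If $\widehat Z$ were within distance $d/800\le(K/8)(3b/50)$ of $\mathcal S$, there would be a clique of at least $K/8$ matched vertices, which is a contradiction.

All failure probabilities tend to zero as $c\to0$, uniformly in the seed. Averaging over the seed and applying Markov's inequality yields a realization of $(G,\xi)$ with the required properties. \qed

\subsection{Proofs of Lemmas~\ref{LemCalc}--\ref{LemFresh}}

\subsubsection{Proof of Lemma~\ref{LemCalc}}

The second term of~\eqref{EqN} is a positive measure in $E$, so that the first term requires the work.

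\paragraph{Part (a):} Write $Y^t_i=Y_0+\one\{v\in A\}Y_1$, where $Y_0$ and $Y_1$ do not depend on this indicator. With $q=\theta^t$,
\[
\E|Y_i^t|=(1-q)\E|Y_0|+q\E|Y_0+Y_1|\ge(1-2q)\E|Y_0|+q\E|Y_1|.
\]
Iterating over $v\in S$ gives the last claim. The other claims are immediate.

\paragraph{Part (b):} Split $U$ into at most $2d$ groups by first site, and consider one group. A clique contains at most one of its vertices. Hence $Y_i^t=Y_0+\sum_u\one\{u\in A\}Y_u$, with coefficients that do not depend on these indicators. Define the norm
\[
\Phi_q(a)=q^{-1}\E\Big(\sum_u\zeta_ua_u^2\Big)^{1/2},
\]
where the $\zeta_u$ are independent Bernoulli$(q)$ variables. By Jensen's inequality, $\Phi_q\ge\Phi_\theta$ when $q\le\theta$. Conditionally on the coefficients, symmetrization and Khintchine's inequality give $\E|Y_i^t|\ge\frac13\Phi_q((q|Y_u|)_u)$. Averaging, and using $\Phi_\theta\le\|\cdot\|_1$ for the second term of~\eqref{EqN}, we obtain $\Phi_\theta(a)\le3N(E)$ for $a_u=N(E,u)$. This bound survives summation over several functions $f_j$.

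H\"older's inequality $\E\sqrt W\ge(\E W)^{3/2}/(\E W^2)^{1/2}$ gives
$\Phi_\theta(a)\ge\|a\|_2^2/(\theta\|a\|_2^2+\|a\|_\infty^2)^{1/2}$. Therefore $\|a\|_2^2\le9\theta N(E)^2+3N(E)\|a\|_\infty$. Now sum over the groups.

\paragraph{Part (c):} A clique with $\spr(C)=i<d$ avoids exactly $d-i$ spare sites. Thus $d-i$ times the $i$th inner sum equals the sum of $\E Y_i^1$ over the probes $B$ that consist of one spare site. Each such probe has $p(B)=1/(4d^2)$. The case $i=d$ is covered by the second term of~\eqref{EqN}.

\paragraph{Parts (d) and (e):} Consider a probe $(B,x,A)$ of strength $t$ in $G+v$, restricted to cliques that contain $v$. The probability $\theta^t$ that $v\in A$ cancels one factor $\theta^{-t}$, and $w(C+v)=2^{-\rho_v}\theta^{-|C|}w(C)$. The rest of the clique must lie in $A$ and among the neighbors of $v$. We thus obtain $2^{-\rho_v}$ times a probe of strength $t+1$ in $G$, with sites $B\sqcup B_v$.

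Let $n^*(B_v)$ be the average over $x_v$ of $2^{\rho_v}\E N_{G+v}(f;E,v)$, which does not depend on $\rho_v$. By~\eqref{EqP},
\[
\sum_{B_v}p(B_v)n^*(B_v)\le14N(E).
\]
A single block has $p=1/(4K)$, and for each string at most $|I|+1$ rates give a level in $I$. This proves (d).

For (e), the quantity $Y_i^t$, viewed as a function of $x_v$, lies in the span that defines $\lambda_r$. Its absolute value is therefore at most $\lambda_r(x_v)$ times its mean absolute value. For the second term of~\eqref{EqN}, use $\lambda_r\ge1$. \qed

\subsubsection{Proof of Lemma~\ref{LemNoise}}

Write $s=s_G(f)$ and $n(t)=n^t(f)$. By~\eqref{EqMecke} and~\eqref{EqP}, the sum $\sum_Cw(C)d^{\spr(C)}$ has mean at most $e^{K+1}$. Outside an event of probability $2\cdot4^{-d}$, this sum is at most $2^{3d}$ and $G$ has at most $2^{4d^2}$ vertices. Since $\|f\|_\infty\le2^ds$, the second term of~\eqref{EqN} is then at most $s$, and
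\begin{equation}\label{EqCrude}
n(t)\le2^{4d}s,\qquad |Y_i^t|\le\theta^{-2dt}2^{4d}s.
\end{equation}
It remains to show that $n(t)\lesssim2^{t/2}s$.

\paragraph{Uniform counts:} Group the vertices by first site, rate and kind (main or filler). Condition on the graph formed by the vertices with a different first site, and on their membership in $A$. The vertices of the group, marked by their sites, strings and edges, then form a Poisson process. Suppose that each mark determines a linear functional $\chi_v(f)$.

A sum of $M$ products is a polynomial of degree $d$ in $2dM$ real parameters. By Warren's theorem~\cite{Warren}, the sets $\{v:|\chi_v(f)|\ge\tau\}$ form a class of VC dimension $O(dM\log d)$. The relative VC inequalities~\cite[Theorem 5.1]{BBL} imply the following. Given $n$ independent points and a class of VC dimension $V$, with probability $1-\delta$ the count of every set is within a factor two of its mean, up to an additive $O(V\log(n+2)+\log(1/\delta))$. Combining this with a Poisson tail bound, with probability at least $1-e^{-d^5}$ we have
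\begin{equation}\label{EqVC}
\tfrac14\,\text{mean}-L_1\le\#\{v\text{ in the group}:|\chi_v(f)|\ge\tau\}\le4\,\text{mean}+L_1
\end{equation}
for all groups, all $f$ and all $\tau$, where $L_1\lesssim1$. The same holds with the strict inequality $|\chi_v(f)|>\tau$.

\paragraph{Strength one:} Fix $i$ and take $\chi_v=2^{\rho_v}D_{v,i}$. For a fresh filler on $B$, this has the law of $Y_i^1$. No vertex of $G$ has $|\chi_v|>2^{\rho_v}s$. The lower bound in~\eqref{EqVC} thus gives
\[
2^\rho\sum_Bp(B)\,\Prob(|Y_i^1|>2^\rho s)\lesssim1\qquad\text{for }0\le\rho\le3\gamma d.
\]
By~\eqref{EqCrude}, $|Y_i^1|\le2^{3\gamma d}s$. Summing over $\rho$ and $i$ yields $n(1)\lesssim s$.

\paragraph{Growth with the strength:} Fix $(B,x,i)$, and let $t$ be real. Put $q=\theta^t$, and write $Y(A)$ for $Y_i^t$. Differentiating both the law of $A$ and the factors $q^{-|C|}$, we find that for almost every $t$,
\[
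\frac{d}{dt}\E|Y(A)|=\log(1/\theta)\,\E\sum_{v\in A}\big\{|Y(A-v)|-\operatorname{sgn}(Y(A))\,Y(A-v)\big\}.
\]
A summand is at most $2|Y(A-v)|$, and vanishes unless $|Y(A)-Y(A-v)|\ge|Y(A-v)|$. Write $Y(A+v)-Y(A-v)=q^{-1}2^{-\rho_v}\chi_v$. Replacing $A-v$ by $A$ contributes a factor $q/(1-q)$, so that
\begin{equation}\label{EqDeriv}
\frac{d}{dt}\E|Y(A)|\le4\gamma q\,\E\Big[|Y(A)|\cdot\#\{v:|\chi_v|\ge q2^{\rho_v}|Y(A)|\}\Big].
\end{equation}
We apply the upper bound in~\eqref{EqVC}. The intensity of vertices with sites $B'$ and rate $\rho$ is at most $5K2^\rho p(B')/b$. Summing a geometric series in $\rho$, the means add up to at most
\[
\frac{10K}{b\,q\,|Y(A)|}\sum_{B'}p(B')\,\E\big[|\chi_v|\bigm|A\big],
\]
where $v$ is a fresh vertex on $B'$. As in Lemma~\ref{LemCalc}(d), $\chi_v$ is a probe of strength $t+1$ on $B\sqcup B'$. We sum over $(B,i)$ and average over $x$. By~\eqref{EqP}, the means contribute at most $(1120\gamma K/b)\,n(t+1)\le0.012\,n(t+1)$. Since $q\le\theta$, the terms $L_1$ contribute at most $0.012\,n(t)$.

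We must also account for the sets $A$ on which~\eqref{EqVC} fails. This event does not depend on $f$. Integrate its probability over $A$, $(B,x,i)$ and $t\in[1,8d]$. By Fubini's theorem and Markov's inequality, the result is at most $e^{-d^4}$, except for a set of graphs of probability $4^{-d}$. By~\eqref{EqCrude}, the integrand in~\eqref{EqDeriv} is at most $2^{O(d^3)}s$, so these sets contribute at most $s$. Hence
\[
n(t)\le n(1)+s+0.012\int_1^t\{n(u)+n(u+1)\}\,du\qquad\text{for }t\le8d.
\]
Let $n_*=\sup_{t\ge1}2^{-t/2}n(t)$. By~\eqref{EqCrude}, it is finite, and the terms with $t\ge8d$ are at most $s$. The last display gives $n_*\le n(1)+s+n_*/2$. Therefore $n_*\lesssim s$. \qed

\subsubsection{Proof of Lemma~\ref{LemFresh}}

Given $G$, each answer is Gaussian conditionally on the earlier ones. By the chain rule, the density of a transcript is the joint Gaussian density for the queries that it determines. Its squared Mahalanobis norm is dominated by a $\chi^2_M$ variable. Let $\Reg_r$ be the event that this squared norm is at most $10dM$ and that $G$ satisfies Lemma~\ref{LemNoise}.

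Let $U$ be a set of at most $2d$ vertices that are $r$-light in a graph $G$. Suppose that either $(G,T_r)$ or $(G-U,T_r)$ lies in $\Reg_r$. We claim that the two densities of $T_r$ are within a factor two. Both inequalities then follow from~\eqref{EqMecke}.

Fix $f\in\Vs_r$, and delete the vertices of $U$ one at a time. By Lemma~\ref{LemCalc}(c), deleting $v$ changes the mean of $\nu(f)$ and the coefficients $D_{v,i}$ by $\lesssim N(f;v)$. It changes the coefficients $D_{u,i}$ by $\lesssim N(f;u,v)$. By part (b), the Euclidean norm of all these changes is $\lesssim N(f;v)$. By part (a), we have $N(f;v)\le2\epsilon N_G(f)$ in each intermediate graph, and $N_G(f)\le2N_{G-U}(f)$.

Thus the mean and standard deviation of $\nu(f)$ change by $\lesssim\epsilon\,\sigma s(f)$, where $s$ refers to whichever graph lies in $\Reg_r$. In coordinates in which that graph gives the law $N(0,I)$, the other gives $N(\mu,\Sigma)$ with $\|\mu\|+\|\Sigma-I\|\lesssim\epsilon$. The observation has squared norm at most $10dM$, so the log-ratio of the densities is $\lesssim\epsilon$ in absolute value. A large choice of $c_1$ proves the claim. \qed

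\subsection{Proofs of Lemmas~\ref{LemNear}--\ref{LemJoint}}\label{SecGrowth}

We use the following decomposition twice. A clique $J$ has at most $2d$ vertices. Hence there is $\tau\in[\eta,\epsilon]$ such that no vertex of $J$ has $\Pi_{r-1}\in(\tau,\tau+15d\eta]$. Call the vertices with $\Pi_{r-1}\le\tau$ \emph{new}, and the others \emph{old}. New vertices are $(r-1)$-light, and~\eqref{EqStab} gives
\begin{equation}\label{EqOld}
\Pi_{r-1}^{G-u}(u')\ge10d\eta\qquad\text{whenever $u$ is new and $u'$ is old.}
\end{equation}

\subsubsection{Proof of Lemma~\ref{LemNear}}

Let $n_j(u)$ be the number of $j$-cliques in $S_{r-1}^{G-u}(10d\eta)$. Let $\mathcal B$ be the event that, for some $j$, an $(r-1)$-light main vertex $u$ is adjacent to all of one such clique, and satisfies
\[
2^{\ell_r(u)}\theta^jn_j(u)\le4^{-\Delta}.
\]
Main vertices with $2^{\ell_r}\le a$ have intensity at most $2KMa/b$, because $\E\lambda_r\le M$. By~\eqref{EqDel}, it follows that $\Prob(\mathcal B\cap\Reg_{r-1})\lesssim4^{-\Delta}$. The sum in the lemma is always $\lesssim1$ by~\eqref{EqSq}. We may therefore restrict attention to $\Good_{r-1}(5d\eta)\cap\Reg_{r-1}\setminus\mathcal B$.

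Call a clique of $s$ vertices \emph{crowded} if $s\ge\Delta/2$, all its vertices are $(r-1)$-light, and all its main vertices have levels in $[\gamma(k-4s),\gamma(k+2s)]$. We claim that the new part of any clique of at least $k'$ near vertices is crowded.

Suppose that this clique has $j$ old and $s$ new vertices. By (G2), $j\le k_{r-1}$, and so $s\ge k'-j\ge(k-j)/2\ge\Delta/2$. Let $u$ be a new main vertex. By~\eqref{EqStab}, $S_{r-1}^{G-u}(10d\eta)\subseteq S^G_{r-1}(5d\eta)$, so that $n_j(u)\le(2d)^{k_{r-1}-j}$. Since $\mathcal B$ fails, \eqref{EqOld} gives
\[
\ell_r(u)>\gamma j-\gamma(k_{r-1}-j)-\gamma\Delta=\gamma k-2\gamma(k-j)\ge\gamma(k-4s).
\]
Also $\ell_r(u)<\gamma(k+m)\le\gamma(k+2s)$, which proves the claim.

A vertex with $\Pi_{r-1}(v)\le\eta$ is new in every clique that contains it. Splitting according to $C\cap S$ and using Lemma~\ref{LemCalc}(a), we obtain $\beta(v)\le2\sum_{U\ni v}\Pi_r(U)$, where $U$ ranges over crowded cliques. By~\eqref{EqDel}, \eqref{EqCav} and $s$ applications of Lemma~\ref{LemCalc}(d),
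\[
\E\Big[\one_{\Reg_{r-1}}\sum_{U\text{ crowded},\,|U|=s}\Pi_r(U)\Big]\le\frac{4M}{s!}\Big(\frac{56K\cdot7\gamma s}{b}+14\Big)^s\le4M\cdot32^{-s}.
\]
The last step uses $b=10^5\gamma K$ and $s\ge m/2\ge2000$. Multiplying by $2s$ and summing over $s\ge\Delta/2$ completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{LemFar}}

Put $\eta_k=4k\eta$, and define
\[
\psi_r(k)=\E\Big[\one_{\Good_{r-1}(\eta_k)}\int_{v\text{ main}:\ \ell_r(v)\ge\gamma k}\iota(dv)\,\Pi_r^{G+v}(v)^2\Big].
\]
We set $\psi_0=0$, and note that $\psi_r(k)=0$ when $\gamma k>2b$. On $\Good_{r-1}(\eta_k-2\eta)$, condition (G1) shows that a main vertex $u$ of level at least $\gamma k$ is $(r-1)$-light. By the left side of~\eqref{EqStab}, the graph $G-u$ then satisfies $\Good_{r-1}(\eta_k)$. Hence~\eqref{EqDel} and~\eqref{EqSq} give
\begin{equation}\label{EqReal}
\E\Big[\one_{\Good_{r-1}(\eta_k-2\eta)}\sum_{u\text{ main}:\ \ell_r(u)\ge\gamma k}\Pi_r(u)^2\Big]\lesssim\psi_r(k)+2^{-d}.
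\end{equation}
It therefore suffices to prove that $\psi_r(k)\le2^{2m-\Delta}$. We use induction on $r$, and downward induction on $k$.

\paragraph{An entropy inequality:} Fix $(G,T_{r-1})$ and a fresh main vertex $v$ of level $\ell\in[\gamma k,\gamma(k+1))$. Until further notice, expectations are over the edges of $v$, and exposures refer to $G+v$. With $(f_j)$ an Auerbach basis of $(\Vs_r,N_G)$, put
\[
g(E)=\sum_jN_{G+v}(f_j;E,v),\qquad g=g(\text{all cliques}),\qquad h=\min\{1,g\}.
\]
By~\eqref{EqCav}, $\Pi_r(v)\le2h$. Since $\sum_jN_{G+v}(f_j)\le M+g$, we also have
\begin{equation}\label{EqConv}
h\,g(E)/g\le(M+1)\Pi_r(E,v).
\end{equation}
Removing the edge $uv$ changes $g$ by at most $g(u)$. By concavity, it changes $h$ by at most $h\,g(u)/g$.

The logarithmic Sobolev inequality for independent Bernoulli$(\theta)$ variables~\cite[Theorem 5.2]{BLM} states that
\[
\operatorname{Ent}(h^2)\le\frac{\theta(1-\theta)}{1-2\theta}\log\frac{1-\theta}{\theta}\sum_u\E\big(h|_{u=1}-h|_{u=0}\big)^2.
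\]
Jensen's inequality gives $\operatorname{Ent}(h^2)\ge\E h^2\log\{\E h^2/(\E h)^2\}$. Together, they yield
\begin{equation}\label{EqLSI}
\E h^2\cdot\log_2\frac{\E h^2}{(\E h)^2}\le(1+2\theta)\gamma\,\E\Big[h^2\sum_{u\ne v}\frac{g(u)^2}{g^2}\Big].
\end{equation}

\paragraph{Bounding the sum:} By Lemma~\ref{LemCalc}(b), the sum over $u$ is at most $36d$. If $\Pi_{r-1}(v)>\eta$, then the integrand in~\eqref{EqLSI} is $\lesssim\Pi_{r-1}(v)^2$.

Otherwise, let $S$ consist of $v$ and the near vertices with $g(u)\ge g/d^2$. By part (b), we have $|S|\le\theta^{-1/2}$, and the remaining near vertices contribute at most $18d(\theta+d^{-2})\le1$ to the sum. By part (a),
\[
\sum_{u\in S}\frac{g(u)^2}{g^2}\le\sum_{u\in S}\frac{g(u)}g\le k'+1+4d\,\frac{g(|C\cap S|\ge k')}{g},
\]
and the last ratio is at most two. Using~\eqref{EqConv}, the integrand in~\eqref{EqLSI} is at most $(k'+2)h^2+\mathcal E$, where
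\[
\mathcal E\lesssim\Pi_{r-1}(v)^2+\one\{\Pi_{r-1}(v)\le\eta\}\Big(\min\{\Pi_r(v)^2,\beta(v)\}+\sum_{u\text{ far}}\Pi_r(u,v)^2\Big).
\]
Lemma~\ref{LemCalc}(e) gives $\E h\le56KM2^{-\ell}$. If $\E h^2>(56KM)^22^{-\ell}4^{-\Delta}$, then the logarithm in~\eqref{EqLSI} exceeds $\gamma k-2\Delta\ge\gamma(k'+4)$, and so $\E h^2\le2\E\mathcal E$. In either case,
\begin{equation}\label{EqOne}
\E\,\Pi_r(v)^2\lesssim2^{-\ell}4^{-\Delta}+\E\mathcal E.
\end{equation}

\paragraph{Closing the induction:} We integrate~\eqref{EqOne} over $v$ with level in $[\gamma k,\gamma(k+1))$, and over $(G,T_{r-1})\in\Good_{r-1}(\eta_k)$. By~\eqref{EqCav} and Lemma~\ref{LemCalc}(d), the integral of the left side over $v$ is always $\lesssim1$. Restricting to $\Reg_{r-1}$ therefore costs $\lesssim2^{-d}$.

The first term on the right contributes $\lesssim4^{-\Delta}$, since $\int2^{-\ell}d\iota\le KM$. The term $\Pi_{r-1}(v)^2$ contributes $\lesssim\psi_{r-1}(k)$, since levels are nonincreasing.

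For the remaining terms, the right side of~\eqref{EqStab} shows that $G+v$ satisfies $\Good_{r-1}(\eta_k+2\eta)$. We use~\eqref{EqIns} to turn the integral into a sum over the vertices of $G$. Lemma~\ref{LemNear} bounds the term with $\beta(v)$. For the last term, we sum over $v$ using~\eqref{EqSq}, and then apply~\eqref{EqReal} at $k+m$. The total is
\[
\lesssim4^{-\Delta}+2^{-d}+\psi_{r-1}(k)+\psi_r(k+m)\lesssim2^{m-\Delta},
\]
by the induction hypotheses. The same bound applies to $k+1,k+2,\dots$, and the events $\Good_{r-1}(\eta_k)$ increase with $k$. Summing gives $\psi_r(k)\lesssim2^{m-\Delta}$. The hidden factor does not depend on $r$ or $k$, and it is at most $2^m$. This closes the induction. \qed

\subsubsection{Proof of Lemma~\ref{LemJoint}}

Since exposure is nondecreasing, it suffices to consider the first $r$ for which $J\subseteq S_r(\eta)$. The new part of $J$ is then nonempty. Let $v$ be a new vertex that minimizes $\Lambda(v)$, and set $\eta'=\eta/(16dM)$.

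Suppose that $\Pi_r(J)<\eta/(2M)$, so that $\Lambda(J)<\eta/2$. By Lemma~\ref{LemCalc}(a),
\[
\eta\le\Lambda(v)\le\Lambda(J)+\sum_{u\in J\setminus v}\Lambda(v,\neg u).
\]
Hence some $u\in J$ has $\Lambda(v,\neg u)\ge\eta/(4d)$. If $u$ is new, then
\[
\Lambda(u,\neg v)\ge\Lambda(u)-\Lambda(u,v)\ge\Lambda(v)-\Lambda(u,v)\ge(1-2\theta)\Lambda(v,\neg u),
\]
and so $\Pi_r^{G-v}(u)\ge\eta'$. If $u$ is old, the same bound follows from~\eqref{EqOld}. In both cases,
\[
\sum_{v\ (r-1)\text{-light}}\ \sum_{u\in S_r^{G-v}(\eta')}\one\{uv\text{ is an edge}\}\,\Pi_r(v,\neg u)\ge\eta'.
\]
We bound the expectation of this sum on $\Reg_{r-1}$ using~\eqref{EqDel} and~\eqref{EqCav}. There are $\lesssim1$ choices of $u$, by~\eqref{EqSq}. The quantity $N_{G+v}(f_j;v,\neg u)$ does not depend on the edge $uv$, which has probability at most $\theta$. By Lemma~\ref{LemCalc}(d), the expectation is $\lesssim\theta$. Markov's inequality and a union bound over $r$ complete the proof. \qed

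\subsection{Proof of Theorem~\ref{ThmUpper}}\label{SecUpper}

One coordinate multiplies the likelihood ratio by at most $d|\mathcal A|$, so the stopped ratio is at most $32d|\mathcal A|$. The stopped prefixes partition the set of completions. Steps 2--3 are thus ordinary rejection sampling, with acceptance probability $1/(32d|\mathcal A|)$, and the accepted prefixes follow the true reveal process. A stage takes at most $1+e/(e-1)<3$ rounds in expectation.

It remains to count the stages that start at a reveal time in $[p,q)$. Let such a stage start at time $a$, and let $\tau$ be the time at which its ratio reaches $32$, with $\tau=\infty$ if it never does. Fix $\delta>0$, and set $\tau'=\min\{\tau,a+\delta,q\}$. Let $W$ be the likelihood ratio at time $\tau'$ relative to the unsmoothed product $\bigotimes_i\mu_i(\cdot,X_a)$.

Since $(1-1/d)^{-d}\le4$, the event $\tau=\tau'$ implies $W\ge8$. The function $\log w+1/w-1$ is nonnegative, and exceeds one for $w\ge8$. Conditionally on the start of the stage, $\E[1/W]\le1$. Therefore $\Prob(\tau=\tau')\le\E\log W$.

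Let $\E^i$ refer to the run in which coordinate $i$ is never revealed. In this run, $\pi_t=\mu_i(\cdot,X_t)$ is a martingale. Given $U_i=t$, the actual run agrees with it before time $t$. Restricting all expectations to $\{a\in[p,q)\}$, we have
\begin{align*}
\E\log W&=\sum_i\int_0^1\E^i\big[\one\{a<t\le\tau'\}\KL(\pi_t\|\pi_a)\big]\,dt\\
&\le\delta\sum_i\E^i\KL(\pi_{\tau\wedge q}\|\pi_a)=\delta\sum_i\E^i\big[H(\pi_a)-H(\pi_{\tau\wedge q})\big].
\end{align*}
Here $H$ is Shannon entropy, and we used convexity and optional stopping. As in the pinning argument of~\cite{AGR}, the entropy decrements telescope over stages. Their total is at most $\mathsf h(q)-\mathsf h(p)$.

At most $(q-p)/\delta$ stages last longer than $\delta$ and end by time $q$, and at most one has $\tau>q$. The expected number of stages is thus at most $1+(q-p)/\delta+\delta\{\mathsf h(q)-\mathsf h(p)\}$. Optimizing over $\delta$ gives $1+2\sqrt{\mathsf D(p,q)}$, which proves the main bound.

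The trivial grid has $\mathsf D(0,1)\le d\log|\mathcal A|$. For the last claim, each of the intervals $[0,1/d]$ and $[1-1/d,1]$ has $\mathsf D\le\log|\mathcal A|$. Split the $k$th interval of $\mathcal P$ into $\lceil\mathsf S_k\rceil$ pieces of equal log-odds length $s\le1$. By~\cite[Lemma 1]{Wai26}, each piece has $\mathsf D\le(e^s-1)\mathsf H\le2s\mathsf H$. By the Cauchy--Schwarz inequality, these pieces have $\sum\sqrt{\mathsf D}\le\sqrt{2\mathsf S_k\mathsf H_k}$. \q"ed

\section{Discussion}

The unmasking growth complexity was introduced to analyze one discretization of one noising process. We have shown that its square root is, up to logarithmic factors, the minimax depth over all algorithms and all coordinatewise noising processes on binary data. The proof uses one property that these processes share: the span of $M$ product functions has dimension at most $M$ on each block, and is described by polynomially many parameters. The barrier remains when score estimation is perfect.

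Our lower bound is minimax over targets with a given UGC mass. It does not say that the path-resolved bound of Theorem~\ref{ThmUpper} is necessary for every UGC density, and another noise may be faster on a particular target. The hard targets have exponentially long descriptions. It remains open to close the gap of $\log^{3/2}d$ in the worst-case depth, and to treat noise that couples many coordinates.

\end{document}
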